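# Universal Synchronous Boltzmann Machines Can Be as Small as Parameter Counting Allows

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, for all large $N$, the exact number of hidden neurons that a reversible synchronous Boltzmann machine needs in order to represent every positive distribution on $N$ binary variables. It is $n-N$, where $n$ is the integer nearest to $2^{(N+1)/2}$. This replaces the bound $2^N-N-1$ of Younes. The same number is optimal for sequential machines.

**Keywords**—Synchronous random fields, Boltzmann machines, Universal approximation, Gibbs distributions, Quadratization.

## 1. INTRODUCTION

A Boltzmann machine is a network of binary neurons with symmetric pair interactions. Its neurons are updated at random, either one at a time (the sequential machines of [1]) or all together (synchronous machines). They are divided into a visible set $V$, with $N$ elements, and a hidden set $H$. The machine represents the marginal on $\{0,1\}^V$ of its equilibrium distribution.

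A machine with $n$ neurons in all has $n(n+1)/2$ parameters, whereas the distributions on $\{0,1\}^V$ form a set of dimension $2^N-1$. Universality therefore requires $n(n+1)/2\ge 2^N-1$. We prove that, for large $N$, this condition is also sufficient.

**PROPERTY [OPT].** *Let $N$ be large enough, and let $n$ be the integer nearest to $2^{(N+1)/2}$. With $n-N$ hidden neurons, every positive distribution on $\{0,1\}^V$ is represented exactly. With fewer, almost no distribution can even be approximated arbitrarily well.*

Universality is due to Sussmann [2] for sequential machines, and to Younes [3] for synchronous machines, with $2^N-N-1$ hidden neurons. The proof in [3] goes through restricted machines, in which every interaction joins a visible neuron to a hidden one. Later approximation bounds for restricted machines therefore carry over to the synchronous model. These are $2^{N-1}-1$, by Montúfar and Ay [4], and $2^{N+1}(\log N+1)/(N+1)-1$, by Montúfar and Rauh [5]. This approach cannot go below $2^N/(N+1)-1$ (see [6]).

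The closest earlier result comes from optimization. Anthony, Boros, Crama and Gruber [7] showed that every function of $N$ bits is the minimum of a quadratic polynomial over $O(2^{N/2})$ auxiliary bits, and that this order is best possible. Our construction also gives the exact answer to their problem for large $N$.

As in [7], we store one value of the target in each interaction between two auxiliary neurons, which we call *table* neurons. They are addressed by polynomially many *control* neurons, among which are the visible ones. The control runs a Boolean circuit encoded in ground states, a standard device (see [8]). The difficulty is that each control neuron has about $n$ weights towards the table, and an exact count leaves no room to waste them. Now a hidden neuron can fit arbitrary values on an affinely independent set, a fact used for restricted machines in [5,9]. We arrange for each table neuron to be the only active one on an affine basis of the whole control space. This basis is obtained by flipping control neurons one at a time, in a way that the computation tolerates. Only the parameters internal to the control are then left unused, and a Diophantine estimate shows that, for large $N$, this loss never costs a neuron.

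The result concerns representation only. The weights are large, and we make no claim about learning them or about the time needed to reach equilibrium.

## 2. SYNCHRONOUS BOLTZMANN MACHINES

### 2.1. Model

For a finite set $S$, let $\Omega_S=\{0,1\}^S$. A *synchronous energy* on $S$ is a function on $\Omega_S\times\Omega_S$ of the form

$$E(x,x')=\sum_{s\ne t}w_{st}x_sx'_t+\sum_s h_s(x_s+x'_s)+\text{constant},\qquad w_{st}=w_{ts}. \tag{1}$$

Let $\mu$ be the distribution proportional to $\exp E$. Under $\mu$, given $x$, the variables $x'_s$ are independent, with log-odds $\sum_{t\neq s}w_{st}x_t+h_s$. This is the synchronous transition of [3]. Since $\mu$ is symmetric, the transition is reversible with respect to

$$\pi(x)=\frac1Z\sum_{x'}\exp E(x,x'), \tag{2}$$

which is called a *reversible synchronous field*. The equilibrium distributions of sequential machines are those proportional to $\exp E(x,x)$.

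A function on a subset of $\Omega_S$ will be called *quadratic* if it is the restriction of a polynomial of degree at most two. Since $x_s^2=x_s$, every quadratic function equals $E(x,x)$ for some synchronous energy $E$.

For a function $f$ of a configuration, we write $f$ for $f(x)$ and $f'$ for $f(x')$. If $f$ and $g$ are affine and depend on disjoint sets of neurons, then $fg'+f'g$ is a synchronous energy.

### 2.2. Rigid Sets

A nonempty set $G\subset\Omega_S$ is *rigid* if some synchronous energy attains its maximum exactly at the points $(x,x)$, $x\in G$.

**LEMMA 1.**

(a) *A product of rigid sets, on disjoint sets of neurons, is rigid.*

(b) *If $G$ is rigid and $Q$ is quadratic on $G$, the minimizers of $Q$ on $G$ form a rigid set.*

(c) *Let $G\subset\Omega_S$ be rigid, let $U$ be disjoint from $S$, and let $E$ be a synchronous energy on $S\cup U$. Assume that, for each $x\in G$, the maximizers of $(z,z')\mapsto E((x,z),(x,z'))$ are the points $(z,z)$ with $z$ in some set $Z(x)$. Assume also that the maximum value $Q(x)$ is quadratic on $G$. Then $\{(x,z):x\in G,\ z\in Z(x)\}$ is rigid.*

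**PROOF.** For (a), add the energies. Next, let $E_1$ be an energy showing that $G$ is rigid, and let $E_Q$ be a synchronous energy on $S$ with $E_Q(x,x)=Q(x)$ on $G$. For any $E_2$ and large $K$, the maximizers of $KE_1+E_2$ are the maximizers of $E_2$ among those of $E_1$. Take $E_2=-E_Q$ for (b), and $E_2=E-E_Q$ for (c). ∎

## 3. UNIVERSALITY

We first reduce universality to the construction of one rigid set. The use of Brouwer's theorem to pass from approximate to exact representation follows Smirnov's argument for belief networks [10].

**LEMMA 2.** *Let $V\subset S$, and let $G\subset\Omega_S$ be a rigid set which projects onto $\Omega_V$ and on which every real function is quadratic. Let $\Delta\subset\Omega_S\times\Omega_S$ contain the diagonal. For every $\varphi:\Omega_V\to\mathbb R$, there is a synchronous energy $E$ such that*

$$\log\sum_{(x,x')\in\Delta,\ x_V=v}\exp E(x,x')=\varphi(v)\qquad\text{for all }v\in\Omega_V. \tag{3}$$

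**PROOF.** For each $v$, choose $x^v\in G$ projecting to $v$. By Lemma 1(b), these points form a rigid set. So there is a synchronous energy $E_*$ which vanishes at the points $(x^v,x^v)$ and is negative elsewhere. There are also synchronous energies $E_u$, $u\in\Omega_V$, with $E_u(x^v,x^v)=\mathbf 1\{u=v\}$.

For $\theta\in\mathbb R^{\Omega_V}$, let $\Psi_K(\theta)$ be the vector of left-hand sides of (3) for $E=KE_*+\sum_u\theta_uE_u$. As $K\to\infty$, $\Psi_K(\theta)\to\theta$ uniformly on the cube $\|\theta-\varphi\|_\infty\le1$. For large $K$, the continuous map $\theta\mapsto\varphi+\theta-\Psi_K(\theta)$ thus sends this cube into itself. At a fixed point, $\Psi_K(\theta)=\varphi$. ∎

The construction starts from a rigid affine basis.

**LEMMA 3.** *For every large enough $T$, the cube $\{0,1\}^T$ contains a rigid set made of $T+1$ affinely independent points.*

**PROOF.** In a system of triples, a cycle of length $j\ge2$ is a cyclic sequence of $j$ distinct points and $j$ distinct triples, alternately incident. By a theorem of Erdős and Hajnal [11], there is a finite system with no cycle of length at most four, in which every two-colouring of the points leaves a monochromatic triple. Take one with the least number $t_0$ of points.

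The indicator vectors of its triples span $\mathbb R^{t_0}$, by an argument of Seymour [12]. Indeed, suppose that $f\ne0$ is orthogonal to all of them. By minimality, the zero set of $f$ can be two-coloured with no monochromatic triple inside it. Colour the other points by the sign of $f$. Every remaining triple contains both signs, which is a contradiction.

Keep $t_0$ triples forming a basis. For $T\ge2t_0^2$, write $T=qt_0+r$ with $0\le r<t_0$. Take $q$ disjoint copies of the system and $r$ new points. Put each new point in a triple with one point from each of two copies, using no copy twice. This creates no cycle, and gives $T$ linearly independent triples on $T$ points.

Call two distinct points adjacent if they lie in a common triple. Two triples share at most one point, and every triangle of the adjacency graph is a triple. The graph has no quadrilateral. Otherwise two consecutive sides would lie in one triple, so a diagonal would be an edge, and we would obtain two triples sharing two points.

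In (1), take $h_s=-1$, the constant $0$, and $w_{st}=1$ or $-T^2$ according as $s,t$ are adjacent or not. Identify $x,x'$ with subsets $X,X'$. The energy is negative unless all distinct $s\in X$, $t\in X'$ are adjacent, in which case

$$E=|X||X'|-|X\cap X'|-|X|-|X'|.$$

If one of the sets has at most one element, this is negative, except for $X=X'=\emptyset$, where it is zero. If both have at least two elements, then $|X\cup X'|\le3$, since there is no quadrilateral. Hence $|X\cap X'|\ge|X|+|X'|-3$, and

$$E\le(|X|-2)(|X'|-2)-1\le0.$$

In this case $E=0$ exactly when $X=X'$ is a triple. So the empty set and the $T$ triples form a rigid set. ∎

From now on, $n$ is the integer nearest to $2^{(N+1)/2}$.

**LEMMA 4.** *For large $N$,*

$$\frac{n(n-1)}2\le2^N-2^{N/4}\qquad\text{and}\qquad\frac{n(n+1)}2\ge2^N+2^{N/4}.$$

**PROOF.** Refining work of Beukers, Bauer and Bennett [13] proved that there is $c_0>0$ such that $|\sqrt2-p/q|\ge c_0q^{-1.47}$ whenever $p$ is an integer and $q$ is a power of two. Let $r=2^{(N+1)/2}$. For even $N$, the choice $q=2^{N/2+1}$, $p=2n\pm1$ gives

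$$|n\pm\tfrac12-r|\ge c_1 2^{-0.235N}$$

with an absolute constant $c_1>0$. For odd $N$, the left-hand side is $1/2$. In both cases $|(n\pm\frac12)^2-r^2|\ge c_2 2^{0.265N}$ with $c_2>0$. The lemma follows, because $n-\frac12<r<n+\frac12$ and

$$\tfrac12n(n\pm1)-2^N=\tfrac12\big[(n\pm\tfrac12)^2-r^2\big]-\tfrac18. \qquad ∎$$

We now describe the network, for large $N$. Let $k$ and $T$ be powers of two with $N\le k<2N$ and $N^C\le T<2N^C$. Here $C\ge3$ is an absolute constant, fixed before Lemma 6. There are

$$A=T^2+2T\ \text{ control neurons},\qquad m=n-A\ \text{ table neurons}.$$

The control contains two *selectors*, with $T$ neurons each. Both carry the rigid set of Lemma 3, whose points we label by $\Lambda=\{0\}\cup\{T,\dots,2T-1\}$. Their states are denoted by $\alpha,\beta\in\Lambda$. By affine independence, for each $\gamma\in\Lambda$ there are affine functions $\lambda_\gamma$ and $\kappa_\gamma$ of the selector neurons which equal $\mathbf 1\{\alpha=\gamma\}$ and $\mathbf 1\{\beta=\gamma\}$ on these states. Taking products, we see that

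$$\text{every function of }(\alpha,\beta)\text{ is quadratic.} \tag{4}$$

The other $T^2$ control neurons form $B=T^2/(2k)$ *blocks*, each made of $k$ pairs of neurons $(p_j,q_j)$, $1\le j\le k$. The visible neurons are the neurons $p_1$ of the first $N$ blocks.

Let $\ell=\lceil\log_2m\rceil\le N/2+1$. For $0\le a<m$ and $\alpha,\beta\in\Lambda$, define an $N$-bit word

$$\omega(a,\alpha,\beta)=(0\cdots0,\ a,\ \mathrm{par}(a),\ \alpha,\alpha,\alpha,\ \beta,\beta,\beta).$$

Here $a$ is written with $\ell$ binary digits, $\mathrm{par}(a)$ is their sum modulo two, and labels are written with $\log_2(2T)=O(\log N)$ digits. For large $N$, there are at least two leading zeros. The $s$-th digit satisfies

$$\omega_s(a,\alpha,\beta)=\omega_s(a,0,0)+\omega_s(0,\alpha,0)+\omega_s(0,0,\beta). \tag{5}$$

Call $(\alpha,\beta)$ a *cell* if both labels are nonzero. We index the $T^2$ cells bijectively by $(s,j,\epsilon)$, where $s$ is a block, $j$ is one of its pairs, and $\epsilon\in\{0,1\}$, subject to two conditions.

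* **(C1)** The $2k$ cells of a block have distinct $\alpha$ and distinct $\beta$.
* **(C2)** For $s\le N$, the digit $\omega_s(0,\alpha,\beta)$ is the same at the cells $(s,j,0)$ and $(s,j,1)$.

To do so, cut each cyclic diagonal $\{\beta-\alpha\equiv\text{constant}\pmod T\}$ into runs of $2k$ consecutive values of $\alpha$, starting at $\alpha=T$, and give one run to each block. This ensures (C1). Since $T\ge2kN$, the first $N$ blocks can be given runs of the diagonal $\alpha=\beta$. Along a run, any binary digit of $\alpha$ equals one $0$, $k$ or $2k$ times. These numbers are even, so the cells can be matched as (C2) requires.

For $y\in\{0,1\}^B$, define a control configuration $c(\alpha,\beta,y)$ as follows. The selectors are in states $\alpha,\beta$, and all pairs of block $s$ equal $(y_s,1-y_s)$, with one exception: if $(\alpha,\beta)$ is the cell $(s,j,\epsilon)$, then pair $j$ of block $s$ equals $(\epsilon,\epsilon)$. We then say that block $s$ is *marked*. A mark flips exactly one neuron.

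**LEMMA 5.** *The set $G_1$ of all configurations $c(\alpha,\beta,y)$ is rigid.*

**PROOF.** Consider one block $s$. Put $u_j=p_j-q_j$ and $f_j=p_j+q_j-1$, so that $(u_j,f_j)$ is $(\pm1,0)$ or $(0,\pm1)$. If $(\alpha^\epsilon,\beta^\epsilon)$ is the cell $(s,j,\epsilon)$, put

$$g_j=\lambda_{\alpha^1}+\kappa_{\beta^1}-\lambda_{\alpha^0}-\kappa_{\beta^0}.$$

Give the block the synchronous energy

$$\sum_{i\ne j}u_iu'_j+(k-3)\sum_j(g'_jf_j+g_jf'_j). \tag{6}$$

Fix the selectors at $(\alpha,\beta)$ in both arguments. By (C1), $\sum_j|g_j|\le2$. Moreover, $g_j=2$ exactly at the cell $(s,j,1)$, and $g_j=-2$ exactly at the cell $(s,j,0)$.

Let $X=\{j:u_j\ne0\}$ and $X'=\{j:u'_j\ne0\}$. Given these sets, the maximum of (6) is

$$\Phi=|X||X'|-|X\cap X'|+(k-3)\Big(\sum_{j\notin X}|g_j|+\sum_{j\notin X'}|g_j|\Big).$$

Inserting a new index $j$ in $X$ changes $\Phi$ by $|X'\setminus\{j\}|-(k-3)|g_j|$, and symmetrically for $X'$.

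At least $k-2$ indices have $g_j=0$. If we insert the missing ones in $X$ and $X'$, one at a time, then $\Phi$ never decreases, and the last insertion increases it. So at a maximum, both sets contain all these indices. For any other $j$, we then have $k-2\le|X'\setminus\{j\}|\le k-1$. As $k>5$, the change is positive if $|g_j|=1$ and negative if $|g_j|=2$. The only maximizer of $\Phi$ is therefore $X=X'=\{j:|g_j|<2\}$.

For these sets, (6) equals $\Phi$ exactly when $u_iu'_j=1$ for all distinct $i,j\in X$, and $f_j=f'_j=g_j/2$ for $j\notin X$. Since $|X|\ge3$, the first condition means that all $u_j,u'_j$, $j\in X$, have a common value $2y_s-1$. Thus the block has the same state in both arguments, namely the one prescribed by $c(\alpha,\beta,y)$, with $y_s$ arbitrary.

Now sum (6) over the blocks. The maximum value depends only on $(\alpha,\beta)$, so (4) and Lemma 1(a,c) conclude the proof. ∎

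The bit $y_s$ is read through the affine function

$$\hat y_s=\frac12+\frac1{2k}\sum_{j=1}^k(p_j-q_j)\in[0,1].$$

On $G_1$, we have $\hat y_s=y_s$ unless block $s$ is marked, in which case $|\hat y_s-y_s|=1/(2k)$.

We next specify what the control computes. The *test word* $\tau(a,\alpha,\beta)$ is the word $\omega(a,\alpha,\beta)$, with its $s$-th digit replaced by $\epsilon$ if $(\alpha,\beta)$ is a cell $(s,1,\epsilon)$ with $s\le N$. The map $\tau$ is injective. Indeed, $\alpha$ and $\beta$ are recovered by majority; they tell which digit, if any, was replaced; and the parity digit then determines $a$.

Identify words with integers in $[0,2^N)$, and let $M=m(m-1)/2$. The two leading digits of a test word are not both one, and $M/2^N\to1$. So all test words are less than $\frac34 2^N\le M$. Since $A$ is polynomial in $N$, Lemma 4 gives

$$M<2^N\le\frac{n(n+1)}2-\frac{A(A+1)}2=M+m(T+1)^2. \tag{7}$$

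Define a word $F(a,b)$ for $0\le a\le b<m$. Set $F(a,a)=\omega(a,0,0)$. For $a<b$, let $\rho=b(b-1)/2+a$, which runs through all integers in $[0,M)$.

* If $\rho$ is not a test word, set $F(a,b)=\rho$.
* If $\rho=\tau(\bar a,\alpha,\beta)$, set $F(a,b)=(M+i)\bmod2^N$, where $i\in[0,m(T+1)^2)$ is the lexicographic rank of $(\bar a,\alpha,\beta)$.

The first case produces all words below $M$ which are not test words. By (7), the second produces all words from $M$ on. Hence

$$\text{every word is a test word, or equals }F(a,b)\text{ for some }a<b. \tag{8}$$

From two $\ell$-bit strings $a,b$, we shall compute the bits

$$\mathbf 1\{a\le b<m\},\qquad d=\mathbf 1\{a<b\},\qquad e_{jl}=a_j\oplus b_l\quad(1\le j,l\le\ell),$$

where $\oplus$ is addition modulo two, together with the digits $F_s$ of $F(a,b)$ when it is defined. A single algorithm does this in time polynomial in $N$, given $N$, $m$, $T$ and the $2N$ cells $(s,1,\epsilon)$, $s\le N$. (To recognize a test word, decode it as above, check the ranges, encode again and compare.) These data consist of $O(N)$ integers below $2^N$. The computation is therefore performed by a circuit of NAND gates with at most $N^{C_0}$ nodes, inputs included, where $C_0\ge1$ does not depend on $C$. We fix $C=C_0+2$.

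There are then enough blocks, beyond the first $N$, to assign one to each node, one *slack* block to each gate, and two further slack blocks $s_1,s_2$. We denote the bit $y_s$ of a node by the name of that node, such as $a_j$, $d$ or $F_s$. Impose the following linear equations.

* **(E1)** For each gate, $y_{\rm in_1}+y_{\rm in_2}+2y_{\rm out}=2+y_{\rm slack}$.
* **(E2)** The node $\mathbf 1\{a\le b<m\}$ has bit $1$, and unassigned blocks $s>N$ have bit $0$.
* **(E3)** $\lambda_0=d+y_{s_1}$ and $\kappa_0=d+y_{s_2}$.
* **(E4)** For $s\le N$, $y_s=F_s+\omega_s(0,\alpha,0)+\omega_s(0,0,\beta)$.

Equation (E1) forces the output to be the NAND of the inputs, and determines the slack bit. Equation (E3) forces $\alpha=\beta=0$ when $a<b$. In view of (5), the set $G_2$ of solutions in $G_1$ consists exactly of:

* one configuration $c_{ab}$ for each $0\le a<b<m$, with $\alpha=\beta=0$ and visible part $F(a,b)$;
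* one configuration $c_a(\alpha,\beta)$ for each $0\le a=b<m$ and all $\alpha,\beta\in\Lambda$, with visible part $\tau(a,\alpha,\beta)$.

**LEMMA 6.** *The set $G_2$ is rigid and projects onto $\Omega_V$.*

**PROOF.** The second assertion is (8). Write any one of the equations as $r=0$. The function $r$ is integer-valued on $G_1$. It is an affine function of the selectors plus a linear form in $y$, whose coefficients are at most two in absolute value.

Replacing $y$ by $\hat y$ gives an affine function $\hat r$ of the control neurons. On $G_1$, we have $\hat r=r+\eta$, where $|\eta|$ is $1/(2k)$ times the absolute coefficient of the marked block, or zero if there is no mark. So $|\eta|\le1/k$, and $\eta^2$ depends only on $(\alpha,\beta)$. By (4), the function

$$\hat r^2-\eta^2=r(r+2\eta)$$

is quadratic on $G_1$. It vanishes if $r=0$ and is positive otherwise. Sum over the equations and apply Lemma 1(b). ∎

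**LEMMA 7.** *For each $a$, the $A+1$ configurations $c_a(\alpha,\beta)$, $\alpha,\beta\in\Lambda$, are affinely independent.*

**PROOF.** Fix $a$. On these configurations, only the bits $y_1,\dots,y_N,y_{s_1},y_{s_2}$ can vary. By (E3) and (E4), they are affine functions of the selectors. Moreover, every $y_s$ takes the same value at the two cells $(s,j,0)$ and $(s,j,1)$. For $s\le N$ this follows from (C2), while $y_{s_1}$ and $y_{s_2}$ vanish at all cells.

Subtract $(y_s,1-y_s)$ from every pair of every block $s$. By the above, this is an affine change of coordinates. The block coordinates become zero if $\alpha=0$ or $\beta=0$. At the cells $(s,j,1)$ and $(s,j,0)$, they vanish outside pair $j$ of block $s$, where they equal

$$(1-y_s,\ y_s)\qquad\text{and}\qquad(-y_s,\ y_s-1),$$

respectively. Up to sign, these are the two unit vectors of the pair. So the $T^2$ cells give, up to sign, the $T^2$ distinct unit vectors of the block coordinates.

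In an affine dependence, the coefficients of all cells must therefore vanish. There remain the $2T+1$ points with $\alpha=0$ or $\beta=0$. Their selector coordinates are affinely independent by Lemma 3. ∎

Finally, we add the table neurons $z_0,\dots,z_{m-1}$. Let $G$ be the set of configurations $(c,z)$ in which $c\in G_2$ and $z$ is the indicator of the set $\{a,b\}$ associated with $c$.

**LEMMA 8.** *The set $G$ is rigid, and every real function on $G$ is quadratic.*

**PROOF.** For $0\le i<m$, with binary digits $i_1,\dots,i_\ell$, let $D_i$ be the product of the Hamming distances from $i$ to $a$ and from $i$ to $b$. It is zero if $i\in\{a,b\}$, and at least one otherwise. The identity $2\xi\zeta=\xi+\zeta-(\xi\oplus\zeta)$ for bits gives

$$D_i=\frac\ell2\sum_j|a_j-i_j|+\frac\ell2\sum_l|b_l-i_l|-\frac12\sum_{j,l}|e_{jl}-(i_j\oplus i_l)|. \tag{9}$$

Each absolute value involves the bit of a different block, and is affine in this variable on $[0,1]$. Replacing $y$ by $\hat y$ thus gives an affine function $\hat D_i$ of the control neurons. On $G_2$,

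$$|\hat D_i-D_i|\le\frac{\ell}{4k}\le\frac14.$$

Consider the synchronous energy

$$\sum_i\Big[z_i\big(\tfrac12-\hat D'_i\big)+z'_i\big(\tfrac12-\hat D_i\big)\Big].$$

When the control equals $c\in G_2$ in both arguments, its unique maximizer is $z=z'=\mathbf 1_{\{a,b\}}$. To apply Lemma 1(c), we check that the maximum value $Q(c)$ is quadratic. Let $\hat d$ be the reading $\hat y_s$ of the block holding $d$.

At $c_{ab}$ there is no mark, so $Q=2$ and $Q-\hat d=1$.

At $c_a(\alpha,\beta)$, we have $Q-\hat d=1-2\hat D_a-\hat d$. For $i=a=b$, all absolute values in (9) vanish, and so does $d$. After replacing $y$ by $\hat y$, each of these quantities equals $1/(2k)$ if its block is marked, and zero otherwise. Hence $Q-\hat d$ does not depend on $a$, and it equals $1$ when $\alpha=\beta=0$.

On the whole of $G_2$, the function $Q-\hat d$ thus depends only on $(\alpha,\beta)$. By (4), $Q$ is quadratic, so $G$ is rigid.

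Now let $\psi$ be a function on $G$, which we regard as a function on $G_2$. By Lemma 7, for each $a$ there is an affine function $L_a$ of the control neurons which agrees with $\psi$ at all $c_a(\alpha,\beta)$. The quadratic polynomial

$$\sum_a z_aL_a(c)+\sum_{a<b}\big[\psi(c_{ab})-L_a(c_{ab})-L_b(c_{ab})\big]z_az_b$$

equals $\psi$ on $G$. ∎

**THEOREM 1.** *There is an integer $N_0$ with the following property. Let $V$ have $N\ge N_0$ elements, and let $n$ be the integer nearest to $2^{(N+1)/2}$.*

(i) *Every positive probability distribution on $\Omega_V$ is the marginal of a reversible synchronous field with $n-N$ additional sites.*

(ii) *With fewer additional sites, the closure of the set of marginals has Lebesgue measure zero in the simplex of distributions on $\Omega_V$.*

*Both statements also hold for sequential machines.*

**PROOF.** The network above has $A+m=n$ neurons, of which $N$ are visible. By Lemmas 6 and 8, the set $G$ satisfies the hypotheses of Lemma 2. Given a positive distribution $\nu$, apply that lemma to $\varphi=\log\nu$. Taking $\Delta=\Omega_S\times\Omega_S$ gives (i), by (2). Taking for $\Delta$ the diagonal gives the sequential case.

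By Lemma 4, a machine of either kind with fewer than $n$ neurons has at most $n(n-1)/2<2^N-1$ parameters. Its marginal is a rational function of their exponentials. The dimension of a semialgebraic set is not increased by semialgebraic maps or by taking closures [14, Section 2.8]. The closure of the set of marginals therefore has dimension less than $2^N-1$, which proves (ii). ∎

**REMARKS.**

(1) Split $V$ into input neurons $I$ and response neurons $R$. When the input is clamped, the two-step equilibrium distribution is proportional to $\exp E$ on the points $(x,x')$ for which $x_I=x'_I$ is that input. Lemma 2, with $\Delta=\{x_I=x'_I\}$, shows that the same $n-N$ hidden neurons realize exactly every positive conditional distribution of the response given the input. In particular, they approximate every deterministic task, which is property [UNI] of [3].

(2) In the proof of Lemma 2, take $\theta=\varphi$ and $K$ large. Then $\varphi(v)$ is the maximum of the quadratic polynomial $E(x,x)$ over $\{x:x_V=v\}$. With fewer than $n$ variables in all, the functions of this form lie in finitely many linear spaces of dimension at most $1+n(n-1)/2<2^N$. Changing signs, we find that for large $N$ the worst-case number of auxiliary variables in the problem of [7] is exactly $n-N$.

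(3) We have not computed $N_0$, and the value given by the proof is very large. Parameter counting is not sharp for every $N$. For $N=2$, a synchronous machine without hidden neurons has the required three parameters, but its two neurons are independent under (2).
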